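# Knapsack with Strictly Increasing Correlation Can Be in P

Claude

*Autonomous unpublished manuscript*

## Abstract

Karande proved that 0-1 knapsack stays NP-complete when an item of weight $a$ has value $a^m$. We show that this does not extend to all increasing correlations: there is a strictly increasing, polynomial-time computable integer function $f$ such that knapsack with integer weights $a$ and values $f(a)$ is in P. If rational values are allowed, $f$ can be taken within relative error $O((\log a)^{-C})$ of $a^m$, for any fixed positive integers $m$ and $C$. Under the Exponential Time Hypothesis this is optimal: no $f$ that meets the error bound for every $C$ gives a problem in P.

## 1 Introduction

Let $f$ map the positive integers to the positive rationals. The correlated knapsack problem $\mathcal X_f(A,b,q)$ asks whether the following system has a solution:

$$\sum_{i=1}^n f(a_i)x_i\ge q,\qquad \sum_{i=1}^n a_ix_i\le b,\qquad x_i\in\{0,1\}.$$

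The weights $a_i$ and the capacity $b$ are positive integers, $q$ is rational, and all are written in binary. Weights may repeat. We call $f$ *polynomial-time computable* if the numerator and denominator of $f(a)$ can be found in time polynomial in the length of $a$. Logarithms are to base 2.

Karande [Kar09] proved that $\mathcal X_f$ is NP-complete for $f(a)=a^m$, for every positive integer $m$. Correlated instances have also been studied as computational benchmarks [Pis98]. The known tractable cases restrict the numbers that may occur together. Examples are small weights [Bel57], a bounded number of distinct weights [EKMR17], divisible weights [VA97], and weights and values whose ratios obey certain inequalities [DW11].

There are two cheap ways to make $\mathcal X_f$ easy. One can make $f$ constant on long intervals, so that most items are dominated by lighter ones. Or one can take $f(a)=2^a$, whose values are so long that dynamic programming is polynomial in their length. Both are excluded if $f$ is strictly increasing and polynomial-time computable, and it is natural to expect Karande's theorem to hold for every such $f$. Unless P = NP, it does not.

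**Theorem 1.1** *There is a strictly increasing, polynomial-time computable function $f$ with positive integer values $f(a)\le 2^{O(\log^4 (2a))}$ such that $\mathcal X_f$ is in P.*

To our knowledge, no such function was known, even with rational values. Rational values let us place the example next to Karande's functions.

**Theorem 1.2** *For all positive integers $m$ and $C$ there is a strictly increasing, polynomial-time computable, rational-valued $f$ with*
$$f(a)=a^m\left(1+O\big((\log a)^{-C}\big)\right)$$
*such that $\mathcal X_f$ is in P.*

The example cannot be moved closer, assuming the Exponential Time Hypothesis (ETH).

**Theorem 1.3** *Let $m$ be a positive integer, let $f$ be polynomial-time computable, and put $\eta(a)=|f(a)/a^m-1|$.*

1. *If $\eta(a)=O((\log a)^{-C})$ for every $C$, then $\mathcal X_f$ is not in P unless ETH fails.*
2. *If $\eta(a)\le 2^{-(\log a)^\varepsilon}$ for some $\varepsilon>0$ and all large $a$, then $\mathcal X_f$ is NP-complete.*

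So, under ETH, inverse polylogarithmic error is exactly what is needed to destroy the hardness of $a^m$.

The idea of the construction is as follows. We fix an optimal solution one binary digit of the weights at a time. A certain lexicographic objective with exponentially many terms can be optimized efficiently at each step, but values that encode it would be exponentially long. However, any exchange that would improve the digits already fixed must be blocked by the capacity. On such exchanges, weight is itself a short encoding of the lexicographic order. Our function therefore rewards each digit of $a$ according to the number formed by the digits before it.

Section 2 carries this out for solutions of fixed cardinality. Section 3 deduces Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3 by adding error terms to Karande's reduction.

## 2 A special case with fixed cardinality

Fix an integer $L\ge1$, and put $R=2^{6L^2+1}$, $B=R^{6L}$ and $G_L=2^{42L^4}$. Note that $B^L\le G_L$. With the convention $0^0=1$, let
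$$J(u)=\sum_{j=0}^{6L-1}R^{6L-1-j}u^j .$$
For $0\le a<2^L$ with binary digits $z_0z_1\cdots z_{L-1}$, most significant first, define
$$g_L(a)=\sum_{t=0}^{L-1}B^{L-1-t}\,z_t\,J\!\left(\lfloor a/2^{L-t}\rfloor\right).$$
This can be computed in time polynomial in $L$.

**Lemma 2.1** *The function $g_L$ is strictly increasing, and any sum of at most $2^L$ of its values is less than $G_L$.*

*Moreover, suppose we are given $n\le 2^L$ items with integer weights in $[0,2^L)$, and integers $k,b$ such that some $k$ of the items weigh at most $b$. Among the sets of $k$ items weighing at most $b$, those that maximize $\sum g_L(a_i)$ all have the same multiset of weights. One of them can be found in time polynomial in $n$, $L$ and the length of $b$.*

For an integer vector $d$ indexed by integers $u\in[0,2^L)$, write
$$M_j(d)=\sum_u u^jd(u),\qquad J(d)=\sum_uJ(u)d(u)=\sum_{j=0}^{6L-1}R^{6L-1-j}M_j(d).$$
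If $\sum_u|d(u)|\le2^L$, then $|M_j(d)|\le R/2$ for $j<6L$. Hence:

$(*)$ $|J(d)|<B$, and $J(d)$ has the sign of the first nonzero number among $M_0(d),\dots,M_{6L-1}(d)$. It is zero only if they all vanish.

In particular $1\le J(u)<B$, so the definition of $g_L(a)$ is an expansion in base $B$, and adding at most $2^L$ such expansions produces no carries. Comparing $a<a'$ at their first differing binary digit gives $g_L(a)<g_L(a')$. This proves the first sentence of Lemma 2.1.

For $0\le t\le L$ and $0\le u<2^t$, *cell $u$ of depth $t$* is the interval $[u2^{L-t},(u+1)2^{L-t})$. Its left and right halves are cells $2u$ and $2u+1$ of depth $t+1$. For a vector $e$ indexed by the cells of depth $t+1$, put
$$(\pi e)(u)=e(2u)+e(2u+1),\qquad(\rho e)(u)=e(2u+1).$$
The pair $(\pi e,\rho e)$ determines $e$. Vectors are stored as lists of their nonzero entries.

We order the integer vectors of each depth recursively. At depth 0 we use the usual order on integers. At depth $t+1$,
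$$e\succ0\iff \pi e\succ0,\ \text{ or }\ \pi e=0\text{ and }\rho e\succ0 .$$
Write $e\succ e'$ if $e-e'\succ0$. This is a total order, invariant under translation. Also, $e\succ0$ implies $M_0(e)\ge0$.

We first show how to optimize in this order. A *menu* is a finite set of triples $(y,\ell,\gamma)$ of nonnegative integers.

**Lemma 2.2** *Let $U$ be a nonempty set of cells of depth $t$, each with a menu. Suppose the largest first coordinates of the menus sum to at most $n$. A* selection *takes one triple from each menu, with $\sum\ell\le h$ and $\sum\gamma\le s$. Its* vector *consists of the chosen first coordinates, and is zero outside $U$.*

*We can find the $\succ$-largest vector of a selection, or report that no selection exists, in time polynomial in $t,n,h$ and the input length.*

**Proof:**
The *sum* of two menus is the set of sums of one triple from each. We always prune a menu by deleting triples with $\ell>h$ or $\gamma>s$, and keeping only the least $\gamma$ for each pair $(y,\ell)$. This leaves at most $(n+1)(h+1)$ triples. For $t=0$ we inspect the only menu.

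For $t\ge1$, let $U'$ be the set of parents of cells in $U$. Let $U''\subseteq U'$ consist of those with both halves in $U$. Give each cell of $U'$ the sum of the menus of its halves in $U$. A recursive call finds the largest possible value $p$ of $\pi y$, where $y$ is the vector of a selection, or reports that there is no selection.

It remains to maximize $\rho y$ subject to $\pi y=p$. This condition determines the entries of $\rho y$ outside $U''$, so we are done if $U''$ is empty. Otherwise we make a second call, on $U''$, with the following menus.

- A cell $u\in U''$ gets all triples $(y_1,\ell_0+\ell_1,\gamma_0+\gamma_1)$ with $y_0+y_1=p(u)$, where $(y_0,\ell_0,\gamma_0)$ and $(y_1,\ell_1,\gamma_1)$ come from its left and right halves.
- For each $u\in U'\setminus U''$, form the menu of triples $(0,\ell,\gamma)$ such that $(p(u),\ell,\gamma)$ is in the menu of its one half in $U$. Add all these menus to the menu of one fixed cell of $U''$.

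By translation invariance, this call finds the largest $\rho y$. Both calls preserve the bound $n$ on first coordinates. Since $|U'|+|U''|=|U|$, the whole recursion makes at most $|U|$ calls at each depth. □

We return to the items of Lemma 2.1. The *profile* of a set at depth $t$ is the vector that counts its items in each cell. A vector $c$ is *admissible* if it is the profile of some set of $k$ items. Let $w(c)$ be the least weight of such a set, and call $c$ *feasible* if it is admissible and $w(c)\le b$. If $e$ is admissible or feasible, then so is $\pi e$. Every feasible vector of depth less than $L$ equals $\pi e$ for some feasible $e$.

Define
$$V_0=0,\qquad V_{t+1}(e)=B\,V_t(\pi e)+J(\rho e).\tag{1}$$
A set with profile $c$ at depth $L$ has total value $\sum g_L(a_i)=V_L(c)$.

Call a feasible $c$ *rigid* if $c+d$ is infeasible whenever $d\succ0$ and both $c+d$ and $c-d$ are admissible. We prove by induction on $t$ that

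> $V_t$ has a unique feasible maximizer $c_t$, and $c_t$ is rigid.

We also compute $c_{t+1}$ from $c_t$. At depth 0 the only admissible vector is $(k)$, so the claim holds. Now assume it for some $t<L$, and write $c=c_t$. Since $0\le J(\rho e)<B$ for admissible $e$, equation (1) shows that every feasible maximizer $e$ of $V_{t+1}$ has $\pi e=c$.

Let $S$ consist of the $c(u)$ lightest items of each cell $u$, and put $s=b-w(c)$. The *$j$-th swap* in cell $u$ removes the $j$-th heaviest item of $S$ in the left half, and inserts the $j$-th lightest item outside $S$ in the right half. Let $\bar y(u)$ be the number of $j$ for which both items exist. Then $\sum_u\bar y(u)\le n$.

Let $\mu_u=(2u+1)2^{L-t-1}$ be the midpoint of the cell. Write the weights removed and inserted by the $j$-th swap as
$$\mu_u-\alpha_{u,j}\qquad\text{and}\qquad\mu_u+\beta_{u,j}.$$
Then $\alpha_{u,j}\ge1$ and $\beta_{u,j}\ge0$, and both are nondecreasing in $j$. For an integer vector $0\le y\le\bar y$, put
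$$\alpha(y)=\sum_u\sum_{j\le y(u)}\alpha_{u,j},\qquad\beta(y)=\sum_u\sum_{j\le y(u)}\beta_{u,j}.$$
These functions are nondecreasing in $y$, and for $0\le y'\le y\le\bar y$ we have
$$\alpha(y-y')\le\alpha(y)-\alpha(y'),\qquad\beta(y-y')\le\beta(y)-\beta(y').\tag{2}$$

In each cell, $S$ uses as few items of the right half as $c$ permits. So the admissible $e$ with $\pi e=c$ correspond bijectively to the vectors $0\le y\le\bar y$, by making the first $y(u)$ swaps in each cell $u$. The resulting set uses the lightest items of each half, so $w(e)=w(c)+\alpha(y)+\beta(y)$. Furthermore, $\rho e-y$ does not depend on $y$. Maximizing $V_{t+1}$ therefore amounts to maximizing $J(y)$ over
$$F=\{\,y:\ 0\le y\le\bar y,\ \ \alpha(y)+\beta(y)\le s\,\}.$$

The next lemma is the heart of the proof. Write $d^+$ and $d^-$ for the positive and negative parts of $d$, and $|d|=d^++d^-$.

**Lemma 2.3** *Suppose $d\succ0$, $|d|\le\bar y$ and $\beta(d^+)+\alpha(d^-)\le s$. Then either $M_0(d)>0$, or $M_0(d)=0$ and $M_1(d)>0$. In particular $J(d)>0$.*

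**Proof:**
We know that $M_0(d)\ge0$, so suppose $M_0(d)=0$. Each cell $u$ contains at least $\bar y(u)$ items in $S$ and at least $\bar y(u)$ items outside $S$. Hence $c\pm d$ are admissible, and $c+d$ is infeasible by rigidity.

Modify $S$ in each cell $u$ by performing only the insertions of the first $d^+(u)$ swaps, and only the removals of the first $d^-(u)$ swaps. The new set has profile $c+d$, so its weight exceeds $b$:
$$w(c)+\sum_u\mu_ud(u)+\beta(d^+)+\alpha(d^-)>w(c)+s .$$
Thus $2^{L-t}M_1(d)=\sum_u\mu_ud(u)>0$. The last assertion follows from $(*)$. □

In particular, Lemma 2.3 applies whenever $d\succ0$ and $|d|\le y$ for some $y\in F$.

**Lemma 2.4** *$J$ takes distinct values on $F$.*

**Proof:**
Let $y\in F$. The indicator vectors of two distinct subsets of its support differ by a nonzero $d$ with $|d|\le y$. Lemma 2.3, applied to $d$ or $-d$, shows that the subsets differ in size or in sum. There are at most $2^{L-1}$ cells of depth $t$, so there are at most $2^L$ possible sizes and $2^{2L}$ possible sums. Hence $y$ has at most $3L$ nonzero entries.

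Now let $y,y'\in F$ with $J(y)=J(y')$. The vector $y-y'$ has at most $6L$ nonzero entries, and by $(*)$ its moments $M_0,\dots,M_{6L-1}$ vanish. A Vandermonde matrix with distinct nodes is nonsingular, so $y=y'$. □

Let $y^*$ be the unique maximizer of $J$ on $F$. The corresponding profile $c_{t+1}$ is the unique feasible maximizer of $V_{t+1}$.

**Lemma 2.5** *$c_{t+1}$ is rigid.*

**Proof:**
Suppose $D\succ0$ and $c_{t+1}\pm D$ are admissible. There are two cases.

1. $\pi D\succ0$. The vectors $c\pm\pi D$ are admissible, so $c+\pi D$ is infeasible. Then $c_{t+1}+D$ is infeasible too.
2. $\pi D=0$ and $d=\rho D\succ0$. The profiles $c_{t+1}\pm D$ correspond to $y^*\pm d$. Both vectors are nonnegative, so $|d|\le y^*$. Lemma 2.3 gives $J(y^*+d)>J(y^*)$. Hence $y^*+d\notin F$, and $c_{t+1}+D$ is infeasible. □

It remains to find $y^*$. It need not be the $\succ$-largest member of $F$, because Lemma 2.3 does not cover every difference of two members. We guess enough about $y^*$ to make the lemma apply.

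**Lemma 2.6** *$y^*$ can be found in polynomial time.*

**Proof:**
Consider any swap, say the $i$-th swap in cell $v$, and any integer $0\le h\le n^2$. Put
$$\gamma=\alpha_{v,i}+\beta_{v,i},\qquad\lambda(y)=\sum_u\sum_{j\le y(u)}\left\lfloor \frac{n\beta_{u,j}}{\gamma}\right\rfloor .$$
Find the $\succ$-largest $y\in F$ with $y(v)\ge i$ and $\lambda(y)\le h$, if there is one. Lemma 2.2 does this. The menu of a cell with $\bar y(u)\ge1$ lists each permitted value of $y(u)$, together with its contributions to $\lambda$ and to $\alpha+\beta$.

Including the zero vector, we obtain $O(n^3)$ candidates in $F$. We claim that $y^*$ is among them, so that it can be recognized by evaluating $J$.

Assume $y^*\ne0$. Among the swaps used by $y^*$, choose $(v,i)$ with the largest $\gamma$. Take $h=\lambda(y^*)$, which is at most $n^2$. Then $y^*$ meets the conditions for this choice, so there is a candidate $y$, and either $y=y^*$ or $d=y-y^*\succ0$.

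Suppose the latter. Since $y$ uses at most $n$ swaps,
$$\beta(y)\le\frac\gamma n\big(\lambda(y)+n\big)\le\beta(y^*)+\gamma .$$
Let $y'$ be the entrywise minimum of $y$ and $y^*$. It uses the swap $(v,i)$, so $\alpha(y')+\beta(y')\ge\gamma$. As $d^+=y-y'$ and $d^-=y^*-y'$, inequality (2) gives
$$
\begin{aligned}
\beta(d^+)+\alpha(d^-)&\le\beta(y)+\alpha(y^*)-\alpha(y')-\beta(y')\\
&\le\beta(y^*)+\alpha(y^*)\\
&\le s .
\end{aligned}
$$
By Lemma 2.3, $J(y)>J(y^*)$, a contradiction. □

Lemmas 2.4 to 2.6 complete the induction. After $L$ steps we have $c_L$, and a profile of depth $L$ is a multiset of weights. This proves Lemma 2.1.

## 3 $\mathcal X_f$ can be in P

We assemble $f$ from the functions $g_L$. In both constructions, call an item *large* if its weight exceeds the number $n$ of items in the instance.

It suffices to solve the optimization problem on the large items. Indeed, the other items weigh at most $n^2$ in total. Dynamic programming [Bel57] finds their best value for every capacity $w\le\min(b,n^2)$. For each such $w$ we then optimize over the large items with capacity $b-w$.

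**Proof of Theorem 1.1:**
Let $L$ be the least number in $\{1,2,4,8,\dots\}$ with $a<2^L$, and define
$$f(a)=G_L\big(G_L+g_L(a)\big).$$
The integers with the same $L$ form a *block*. On this block $G_L^2\le f(a)<2G_L^2$. For $L\ge2$, the values in earlier blocks are below $2G_{L/2}^2<2^{-L}G_L$. So $f$ is strictly increasing. It is polynomial-time computable and has the stated growth, since $L\le2\log(2a)$.

If block $L$ contains a large item, then $n<2^L$. All items from earlier blocks together are then worth less than $G_L$.

For a set of large items, let $k_L$ be the number it takes from block $L$, and let $\Gamma_L<G_L$ be their total under $g_L$. The block contributes $G_L(G_Lk_L+\Gamma_L)$ to the value. Comparing values therefore means comparing the pairs $(k_L,\Gamma_L)$ lexicographically, starting from the last block.

In the last nonempty block, find the largest number $k$ of items that fit, and apply Lemma 2.1. The optimal multiset of weights is unique, so the remaining capacity is determined. Repeat with the preceding block. □

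For Theorem 1.2 we round the weights and use the functions $g_L$ as a small correction. Fix $m$ and $C$. If $a$ has $\ell$ binary digits, obtain $\bar a$ by keeping the first $1+\lceil C\log\ell\rceil$ digits and setting any others to zero. Then
$$0\le a-\bar a\le a/\ell^C.\tag{3}$$

The rounded values are easy to handle. For a collection $T$ of items, let $\omega(T,P)$ be the least weight of a subset with $\sum\bar a_i^{\,m}\ge P$, or $\infty$ if there is none.

**Lemma 3.1** *For fixed $m$ and $C$, $\omega(T,P)$ can be computed in polynomial time.*

**Proof:**
Write $\bar a_i^{\,m}=Y_i2^{e_i}$ with positive integers $Y_i\le Y$ and $e_i\ge0$. We can take $Y=(4\ell^C)^m$, where $\ell$ is the greatest length of a weight.

Process the items in nonincreasing order of $e_i$, storing the least weight for each attainable partial sum of rounded values. After item $i$, every partial sum is a multiple of $2^{e_i}$, and the remaining items can add at most $nY2^{e_i}$. Discard sums below $P-nY2^{e_i}$, and merge all sums that are at least $P$ into one state. At most $nY+1$ states remain. □

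**Proof of Theorem 1.2:**
A *block* is now a maximal interval on which $\bar a$ is constant. Number the blocks $1,2,\dots$ in increasing order. There are between 1 and $2\ell^C$ blocks of numbers with $\ell$ digits. So the block number $i$ of such a number $a$ satisfies $\ell\le i\le2\ell^{C+1}$, and can be computed in polynomial time. In particular $a<2^i$. Put $\varepsilon_i=2^{-50i^5}$ for $i\ge0$, and define
$$f(a)=\bar a^{\,m}+\varepsilon_i\big(G_i+g_i(a)\big).$$
Since $i^5-(i-1)^5\ge i^4$, the correction term satisfies
$$0<\varepsilon_i\big(G_i+g_i(a)\big)<2\varepsilon_iG_i\le2^{-i}\varepsilon_{i-1}<1.\tag{4}$$
So $f$ increases strictly from one block to the next, and it does so within blocks by Lemma 2.1. It is polynomial-time computable. By (3) and (4), $|f(a)-a^m|\le ma^m/\ell^C+1$, which is the required approximation.

A large item in block $i$ has $n<2^i$, so its correction is less than $\varepsilon_{i-1}/n$. Thus, for every $i\ge0$, the corrections of all large items in blocks after $i$ total less than $\varepsilon_i$.

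Define $k_i$ and $\Gamma_i$ as in the previous proof. Comparing the values of two sets of large items now means comparing, lexicographically,
$$\Big(\sum\bar a^{\,m},\ k_1,\ \Gamma_1,\ k_2,\ \Gamma_2,\ \dots\Big).$$

Find the optimal first coordinate $P$ by binary search and Lemma 3.1. Then treat the nonempty blocks in increasing order. We maintain the remaining capacity $b'$ and the rounded value $P'$ still required, which is initially $P$.

Let $v$ be the rounded value of an item in the current block, and let $T$ consist of the large items in later blocks. A choice of $k$ items from the current block can be completed to meet both requirements if and only if it weighs at most
$$b'-\omega(T,P'-kv).$$
Take the largest $k$ for which the $k$ lightest items pass this test, and apply Lemma 2.1 with the displayed capacity. Subtract the chosen weight from $b'$, and $kv$ from $P'$. The optimal multiset is unique, so this step loses no optimal solution. □

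## 4 Closer approximations of $a^m$ are hard

As in [Kar09], we shift a subset sum instance until $a^m$ is nearly linear on its weights. We then scale the weights until $f$ is close enough to $a^m$.

Let $d_1,\dots,d_n$ be nonnegative integers, and let $\tau$ and $k$ be positive integers. For a positive integer $Z$, put
$$\Delta=\tau+\sum_id_i,\qquad K=2^{m+3}n\Delta^2,$$
$$a_i=Z(K+d_i),\qquad b=Z(kK+\tau),\qquad q=Z^mK^{m-1}\left(kK+m\tau-\tfrac12\right).$$

**Lemma 4.1** *Suppose $\eta(a)\le1/(2^{m+3}nK)$ for all $a\ge Z$. Then $\mathcal X_f(A,b,q)$ has a solution if and only if some $k$ of the $d_i$ sum to $\tau$.*

**Proof:**
By the binomial theorem,
$$\left|\frac{f(a_i)}{Z^mK^{m-1}}-(K+md_i)\right|\le\frac{2^m\Delta^2}{K}+2^mK\,\eta(a_i)\le\frac1{4n}.$$
Consider a set of $\kappa$ items whose $d_i$ sum to $\sigma$. Its total error is at most $1/4$. By integrality, it is a solution exactly when
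$$\kappa K+m\sigma\ge kK+m\tau\qquad\text{and}\qquad\kappa K+\sigma\le kK+\tau .$$
Since $K>m\Delta$, the first inequality forces $\kappa\ge k$ and the second forces $\kappa\le k$. So both hold exactly when $\kappa=k$ and $\sigma=\tau$. □

**Proof of Theorem 1.3:**
Take a 3-CNF formula with $\nu$ variables and clauses in total. The standard reduction [CLRS09] turns it into a subset sum instance with $k=O(\nu)$ numbers, in which all numbers and the target have $O(\nu)$ bits. Appending $k$ zeros lets us ask for exactly $k$ summands. The hypothesis of Lemma 4.1 then holds whenever $\eta(a)\le2^{-c\nu}$ for all $a\ge Z$, where the integer $c$ depends only on $m$. We may assume that $\nu$ is large.

1. Fix $C$. For all large $a$ we have $\eta(a)\le(\log a)^{-C}$, so we may take $\log Z=2^{\lceil c\nu/C\rceil}$. A polynomial-time algorithm for $\mathcal X_f$ would decide the formula in time $2^{O(\nu/C)}\nu^{O(1)}$, with exponent constants independent of $C$. Since $C$ is arbitrary, this contradicts ETH. Here we use the consequence of the Sparsification Lemma [IPZ01] that, under ETH, 3-SAT has no $O(2^{\delta\nu})$-time algorithm for some $\delta>0$.

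2. Take $\log Z=(c\nu)^{\lceil1/\varepsilon\rceil}$. This gives a polynomial-time many-one reduction. Membership in NP holds because $f$ is polynomial-time computable. □

## 5 Extensions and Other Remarks

The dependence of $J$ on $u$ is essential. If $J$ is replaced by 1, then $g_L$ simply reads the binary digits of $a$ in base $B$, and the problem of Lemma 2.1 becomes NP-hard. To see this, take an exact cover instance with $n$ subsets of $\{0,\dots,N-1\}$, and choose $h$ with $2^h>n$. Give each subset $T$ the weight $\sum_{e\in T}2^{he}$, add $n$ items of weight zero, and put $k=n$ and $L=hN+1$. Weight and value both order the vectors of covering multiplicities lexicographically. So weight at most $\sum_e2^{he}$ and value at least $\sum_eB^{he}$ are attained together exactly by the exact covers.

The higher powers in $J$ serve only to break ties, through the familiar fact that a sparse vector is determined by its first few power sums. We have not tried to minimize the exponent 4 in Theorem 1.1. In Theorem 1.2, the degree of the running time depends on $m$ and $C$. Both theorems concern integer weights.

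As observed in [Kar09], complementing the variables exchanges weights and values. Hence, for the function of Theorem 1.1, knapsack is also in P when the values $p_i$ are arbitrary positive integers and the weights are $f(p_i)$.

## References

[Bel57] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[CLRS09] T. Cormen, C. Leiserson, R. Rivest and C. Stein. *Introduction to Algorithms*, 3rd edition, Section 34.5.5. MIT Press, 2009.

[DW11] V. Deineko and G. Woeginger. A well-solvable special case of the bounded knapsack problem. *Operations Research Letters* 39, 2011.

[EKMR17] M. Etscheid, S. Kratsch, M. Mnich and H. Röglin. Polynomial kernels for weighted problems. *Journal of Computer and System Sciences* 84, 2017. arXiv:1507.03439.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

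[Kar09] C. Karande. Polynomially correlated knapsack is NP-complete. arXiv:0910.2649, 2009.

[Pis98] D. Pisinger. A fast algorithm for strongly correlated knapsack problems. *Discrete Applied Mathematics* 89, 1998.

[VA97] W. Verhaegh and E. Aarts. A polynomial-time algorithm for knapsack with divisible item sizes. *Information Processing Letters* 62, 1997.
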